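\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Pow}{Pow}
\DeclareMathOperator{\Leb}{Leb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Optimal tests of independence for pairs of\\ approximately self-similar paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ernst, Viens and Yan proposed that the independence of two non-stationary paths
should be tested from macroscopic properties, such as self-similarity, because
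models of their fine structure are unreliable. We construct such a test and
determine the best power that any such test can have. Under the null hypothesis
we assume only that the paths are independent and that the law of each lies
within a known Prokhorov distance $\eps$, in $L^2[0,1]$, of some self-similar
law with bounded index. The two laws are unknown and need not be Gaussian, have
moments, or have stationary increments. The test has the prescribed level for
every $\eps$.

Against standard fractional Brownian motions with Hurst parameter $H\in(0,1)$
and positive correlation, each distorted separately by at most $\eps$, the
smallest detectable correlation has order $\eps^{2/(4H+1)}$. We find the exact
limit of the maximin power on this scale. The test approaches it as closely as
desired without knowing $H$. No test does better even if the paths are known to
be fractional Brownian motions plus deterministic functions of norm at most
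$\eps$. If only one path is assumed approximately self-similar, or if the
distortions may be chosen jointly, the order becomes $\eps^{1/(2H+1)}$.

\smallskip
\textbf{Keywords:} correlation of paths, Yule's nonsense correlation,
self-similarity, misspecification, distribution-free test, maximin power

\textbf{Mathematics Subject Classification:} 60G18, 60G22, 62G10, 62G35, 62M07
\end{abstract}

\section{Introduction}

Two paths $X,Y\in L^2[0,1]$ with time averages $\bar X,\bar Y$ have empirical
correlation
\[
 \rho=\frac{\int_0^1(X-\bar X)(Y-\bar Y)\,dt}
 {\big(\int_0^1(X-\bar X)^2dt\,\int_0^1(Y-\bar Y)^2dt\big)^{1/2}}.
\]
Yule \cite{Yule} found that independent random walks often produce large values
of $\rho$, and Ernst, Shepp and Wyner \cite{ESW} computed its variance for
independent Brownian motions. For self-similar processes a longer record does
not change the law of $\rho$. A test of independence from one pair of paths
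therefore needs another statistic.

Ernst, Viens and Yan \cite{EVY} argue that increments are a poor source for such
a statistic, since the behavior of a process over short times is the part of a
model most likely to be wrong. They recommend relying on macroscopic properties,
and single out self-similarity. For Brownian motion, and for fractional Brownian
motion (fBm) with $H>1/2$, they prove a mixed normal limit for the discretization
error of $\rho$ and derive a test from it. Its calibration uses the exact
Gaussian model at arbitrarily small scales, and their limit theorems show that
its power does not tend to one. Thus it remains to decide whether macroscopic
self-similarity suffices for a valid test, and how much power it can provide.

We answer both questions. We call a path approximately self-similar if its law
is within distance $\eps$ of a self-similar law in $L^2[0,1]$. This leaves the
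local regularity of the path entirely free. Non-degenerate scaling limits of time
series are self-similar \cite{Lamperti}, so for a rescaled time series the
assumption amounts to an invariance principle with an error bound and an
unspecified limit.

The exponents in the answer have a simple explanation. The part of an fBm above
frequency $\Omega$ has norm of order $\Omega^{-H}$, and a correlation computed
from it has sampling error of order $\Omega^{-1/2}$. A distortion of norm $\eps$
can move this correlation by $\eps\Omega^H$. Balancing the two errors gives
$\eps^{1/(2H+1)}$. Under independence, however, the distortion of one path cannot
depend on the other path. We show that self-similarity alone then forces the
first-order terms to average out, once the Mellin spectra of the paths have been
clipped. Only the product $(\eps\Omega^H)^2$ survives, with constant one. The
balance becomes $\eps^{2/(4H+1)}$, and the resulting distribution-free test
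matches a Gaussian Neyman--Pearson bound, constant included.

The closest earlier procedures are the shift tests of Harris \cite{Harris} and
Yuan and Shou \cite{YS}, which compare a statistic with its values at other lags
and are valid when one series is exactly stationary. Yao and Zhou \cite{YZ} build
consistent tests on them. Our comparison across dilations is this idea in
logarithmic time. The additional problem here is that the symmetry holds only
approximately, with an error larger than the sampling fluctuations at the scales
that matter. Boguslavskaya \cite{Bog} gives tests based on increments that are
exact for L\'evy processes, and obtains local optimality in a model of smoothly
transformed fBm. She also shows that, for Brownian paths, the two-sided
comparison of correlations at two resolutions proposed in \cite{EVY} has limiting
power below its level. M\"uller \cite{Muller} studies efficient testing when only
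weak convergence to a specified limit model is assumed.

Testing between neighborhoods, and clipping as a means of doing so, go back to
Huber \cite{Huber}. A bias equal to a product of two errors is familiar from
conditional independence testing \cite{SP}. Our bound on the power uses a random
mean to imitate a covariance, as in \cite{WBCL}, and a Gaussian prior concentrated
in a ball, as in \cite{Pinsker}.

The rest of this section states the results and describes the test.
Section~\ref{sec:ss} establishes its level. Section~\ref{sec:fbm} computes its
power and proves optimality.

\subsection{Notation and main results}

Paths are real elements of $L^2[0,1]$, extended by zero when necessary, and
$\|\cdot\|$ is the $L^2$ norm. A random path $S$ is \emph{self-similar with index
$H'$} if $c^{-H'}S(c\,\cdot)$ and $S$ have the same law in $L^2[0,1]$ for every
$c\in(0,1]$. Fix any $\bar H\geq1$, and let $\eps\in(0,1)$. We call $X$
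\emph{$\eps$-self-similar} if it can be coupled with a self-similar path $S$ of
some index in $[0,\bar H]$ so that
\begin{equation}\label{eq:close}
 \Prob(\|X-S\|>\eps)\leq\eps .
\end{equation}
This is the coupling form of a bound on the Prokhorov distance. The null
hypothesis is
\[
 \mathcal N_\eps:\quad X\text{ and }Y\text{ are independent, and each is
 $\eps$-self-similar.}
\]
The two paths may have different laws and different indices.

Let $H\in(0,1)$. A pair of fBms with correlation $r'$ is a pair $(B_1,B_2)$ with
$B_1=r'B_2+\sqrt{1-r'^2}\,B'$, where $B_2,B'$ are independent standard fBms with
Hurst parameter $H$. The alternative $\mathcal A_\eps(H,r)$ consists of all laws of
\begin{equation}\label{eq:alt}
 X=F_1(B_1,W_1),\qquad Y=F_2(B_2,W_2),
\end{equation}
where $(B_1,B_2)$ has correlation $r'\in[r,1)$, the three random elements $W_1$,
$W_2$, $(B_1,B_2)$ are independent, the maps $F_i$ are measurable, and both
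$(X,B_1)$ and $(Y,B_2)$ satisfy \eqref{eq:close}. Each path may thus be smoothed,
rounded, shifted or corrupted by noise in an arbitrary way, within the tolerance.

Fix $\alpha\in(0,1)$. Let $\Phi$ be the standard normal distribution function and
$z_\alpha=\Phi^{-1}(1-\alpha)$. The maximin power is
\[
 \Pow(\mathcal N,\mathcal A)=\sup\Big\{\inf_{\mathcal A}\E\,\varphi(X,Y):\
 0\leq\varphi\leq1,\ \sup_{\mathcal N}\E\,\varphi(X,Y)\leq\alpha\Big\}.
\]
For $d>0$ define
\begin{equation}\label{eq:r}
 c_H=\Gamma(2H+1)\sin(\pi H),\quad b_H=\frac{4H+2}{\pi(4H+1)},\quad
 r_{H,d}(\eps)=\left(\frac{8H\,d^{4H}\eps^2}{c_H\,b_H^{2H+1}}\right)^{1/(4H+1)}.
\end{equation}

\begin{theorem}\label{thm:main}
Fix $d>0$. The following hold as $\eps\to0$.
\begin{enumerate}
\item For every $\eta>0$ there are tests $\varphi_\eps$, not depending on $H$,
which have level at most $\alpha$ on $\mathcal N_\eps$ for every $\eps$ and satisfy
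\[
 \liminf_{\eps\to0}\ \inf_{\mathcal A_\eps(H,r_{H,d}(\eps))}\E\,\varphi_\eps
 \geq\Phi(d-z_\alpha)-\eta\qquad\text{for every }H\in(0,1).
\]
\item Fix $H\in(0,1)$. Let $\mathcal N^\circ_\eps$ consist of the laws of
$(B_1+f,B_2+f)$ with correlation $0$, and $\mathcal A^\circ_\eps$ of the laws of
$(B_1+f,B_2-f)$ with correlation $r_{H,d}(\eps)$. In both, $f$ ranges over
deterministic functions with $\|f\|\leq\eps$. Then
$\limsup\Pow(\mathcal N^\circ_\eps,\mathcal A^\circ_\eps)\leq\Phi(d-z_\alpha)$.
\item Consequently, for every $H\in(0,1)$,
\[
 \Pow\big(\mathcal N_\eps,\mathcal A_\eps(H,r_{H,d}(\eps))\big)
 \longrightarrow\Phi(d-z_\alpha),
\]
and $\Pow(\mathcal N^\circ_\eps,\mathcal A^\circ_\eps)$ has the same limit.
\end{enumerate}
\end{theorem}

Part 3 follows from Parts 1 and 2 because the hypotheses of Part 2 are contained
in those of Part 1. It says that, once errors of size $\eps$ are admitted, knowing
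that the model is fBm gives no first-order gain in power over knowing only that it
is self-similar. For Brownian motion the limiting power is
\[
 \Phi\Big(\frac{2r^{3/2}}{3\pi\eps}-z_\alpha\Big).
\]
Since $d$ is arbitrary, the maximin power tends to $\alpha$ if
$r=o(\eps^{2/(4H+1)})$, and to $1$ if $r/\eps^{2/(4H+1)}\to\infty$.

The next result shows that this rate requires both the self-similarity of the
second path and the separate form of the distortions. Let $\mathcal N^*_\eps$ be
the hypothesis that $X$ is $\eps$-self-similar and $Y$ is any path independent of
$X$. Define $\mathcal A^*_\eps(H,r)$ like $\mathcal A_\eps(H,r)$, but without
\eqref{eq:alt}, so that each distortion may depend on both paths.

\begin{theorem}\label{thm:one}
Fix $H\in(0,1)$, let $r=r(\eps)\in(0,1)$, and let $\eps\to0$.
\begin{enumerate}
\item If $r/\eps^{1/(2H+1)}\to\infty$, then
$\Pow(\mathcal N^*_\eps,\mathcal A^*_\eps(H,r))\to1$.
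\item If $r/\eps^{1/(2H+1)}\to0$, then
$\Pow(\mathcal N^*_\eps,\mathcal A_\eps(H,r))$ and
$\Pow(\mathcal N_\eps,\mathcal A^*_\eps(H,r))$ both tend to $\alpha$.
\end{enumerate}
\end{theorem}

\subsection{Discrete version of the results}

We identify a rescaled time series of length $n$ with a step function on $n$
equal cells of $[0,1]$.

\begin{corollary}\label{cor:discrete}
Fix $H\in(0,1)$ and $d>0$, and let $n^{-H}\log n\leq\eps_n\to0$. Restrict
$\mathcal N_{\eps_n}$ and $\mathcal A_{\eps_n}(H,r_{H,d}(\eps_n))$ to pairs of such
step functions. Then the maximin power still tends to $\Phi(d-z_\alpha)$.
\end{corollary}

For example, a rescaled centered random walk whose steps have exponential moments
is within $\eps_n=Cn^{-1/2}\log n$ of Brownian motion \cite{KMT}. If an
approximation of this accuracy is all that one assumes about each of two series,
the smallest detectable correlation has order $(\log^2n/n)^{1/3}$.

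\subsection{Hypothesis testing}\label{sec:test}

The dilations $V_sf(t)=e^{-s/2}f(e^{-s}t)$ form a unitary group on
$L^2(0,\infty)$. The unitary Mellin transform
\[
 \mathcal Mf(\omega)=(2\pi)^{-1/2}\int_0^\infty f(t)\,t^{-1/2-i\omega}dt
\]
turns $V_s$ into multiplication by $e^{-is\omega}$.

A \emph{tuning} is a triple $(A,\ell,\gamma)$. Here $\ell,\gamma>0$, and $A$ is a
linear contraction of $L^2(0,\infty)$ such that $Af$ depends only on the
restriction of $f$ to $[0,e^{-\ell}]$. In our application $A$ subtracts a moving
average. For $j\geq0$ let $P_j$ be the orthogonal projection on the Mellin band
$\{j\leq\ell|\omega|<j+1\}$. Call $f$ \emph{$\gamma$-flat} if $\|P_jf\|\leq\gamma$
for all $j$, and put
\begin{align*}
 \Pi f&=\sum_{j\geq0}\min\Big(1,\frac{\gamma}{\|P_jf\|}\Big)P_jf,\\
 \Delta(f)&=\sup_{0\leq s\leq\ell}\|Af-A_sf\|+(\bar H+1)\ell\|Af\|,
 \qquad A_s=V_sAV_{-s}.
\end{align*}
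Given also $\lambda>0$, the test proceeds as follows.
\begin{enumerate}[(1)]
\item Filter and clip the paths: $x=\Pi AX$ and $y=\Pi AY$.
\item Compute the covariances $C(s)=\ip{V_sx}{y}$ for $|s|\leq\ell$.
\item With $\eps_X=\eps+\Delta(X)$ and $\eps_Y=\eps+\Delta(Y)$, form the margin
$m=\eps_X(\eps_Y+2\lambda\gamma)$.
\item Reject for small values of
\[
 p=\sup_I\ \frac1\ell\Leb\{s\in I:\ C(s)\geq C(0)-m\},
\]
where $I$ ranges over the closed intervals of length $\ell$ containing $0$.
\end{enumerate}

\begin{theorem}\label{thm:level}
Fix $\lambda>0$ and a list of $M$ tunings, and select one of them by any
measurable function of $Y$. Under every law in $\mathcal N_\eps$,
\[
 \Prob(p\leq t)\leq t+2\eps+\frac{20(M+1)}{\lambda^2}\qquad\text{for all }t\geq0.
\]
If $\eps_Y$ is replaced by $\|y\|$ in the margin, the same bound holds on
$\mathcal N^*_\eps$.
\end{theorem}

\begin{remark}
The tolerance $\eps$ is an assumption and is not estimated from the data. The
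tuning used for Theorem~\ref{thm:main} depends on the target $d$. To test against
both signs of the correlation, apply the test to $(X,Y)$ and $(X,-Y)$ at level
$\alpha/2$. This preserves the rate; the exact constant is claimed for the
one-sided problem.
\end{remark}

\section{Results on self-similar processes}\label{sec:ss}

In this section we prove Theorem~\ref{thm:level}. We first show that a flat path
is nearly orthogonal to most dilations of any other path. We then write each
clipped path as a random dilation of a flat path plus a small error.

\subsection{Averages over dilations}

The following is a mean value estimate of large sieve type; compare
\cite{Gallagher}.

\begin{lemma}\label{lem:sieve}
For every interval $I$ of length $\ell$ and all $f,g\in L^2(0,\infty)$,
\[
 \frac1\ell\int_I\ip{V_sf}{g}^2ds\leq20\sum_j\|P_jf\|^2\|P_jg\|^2 .
\]
In particular, if one of $f,g$ is $\gamma$-flat, the left side is at most
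$20\gamma^2$ times the squared norm of the other.
\end{lemma}

\begin{proof}
Let $s_0$ be the midpoint of $I$, and set $w(s)=(\sin u/u)^2$ with
$u=(s-s_0)/(2\ell)$. Then $w\geq0.97$ on $I$, $\int w=2\pi\ell$, and the Fourier
transform of $w$ vanishes outside $[-1/\ell,1/\ell]$. We have
$\ip{V_sf}g=\int e^{-is\omega}h(\omega)d\omega$ with
$h=\mathcal Mf\,\overline{\mathcal Mg}$. Hence
\[
 \int w(s)\ip{V_sf}g^2ds\leq2\pi\ell
 \iint_{|\omega-\omega'|\leq1/\ell}|h(\omega)h(\omega')|\,d\omega\,d\omega'.
\]
The integral $h_j$ of $|h|$ over band $j$ is at most $\|P_jf\|\|P_jg\|$. The double
integral is at most $\sum_{|j-j'|\leq1}h_jh_{j'}\leq3\sum_jh_j^2$. Finally,
$6\pi/0.97<20$.
\end{proof}

\subsection{Representation of a path as a random dilation}

\begin{lemma}\label{lem:rep}
Let $S$ be self-similar with index $H'\in[0,\bar H]$, let $X$ be coupled with $S$,
and fix a tuning. One can realize $(X,S)$ together with a $\gamma$-flat random path
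$u$ and a variable $\sigma$, uniform on $[0,\ell]$ and independent of $u$, so that
\[
 \|\Pi AX-V_\sigma u\|\leq\|X-S\|+\Delta(X).
\]
\end{lemma}

\begin{proof}
Take a copy $S'$ of $S$ and an independent uniform $\sigma$. By self-similarity,
the path $e^{H'\sigma}S'(e^{-\sigma}\,\cdot)$ on $[0,1]$ has the law of $S$. We use
this path as $S$, and draw $X$ from its conditional law given $S$.

Put $\theta=e^{-(H'+1/2)\sigma}$, so that $0\leq1-\theta\leq(\bar H+1)\ell$. The
functions $\theta V_{-\sigma}S$ and $S'$ agree on
$[0,e^{-\sigma}]\supset[0,e^{-\ell}]$. Therefore $V_\sigma AS'=\theta A_\sigma S$, and
\[
 AX-V_\sigma AS'=(1-\theta)AX+\theta(AX-A_\sigma X)+\theta A_\sigma(X-S).
\]
The norm of the right side is at most $\Delta(X)+\|X-S\|$. The map $\Pi$ is the
metric projection on the closed convex set of $\gamma$-flat functions, so it does
not increase distances. It commutes with $V_\sigma$, because $V_\sigma$ is unitary
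and commutes with every $P_j$. The lemma follows with $u=\Pi AS'$.
\end{proof}

\subsection{Level of the test: Proof of Theorem~\ref{thm:level}}

Couple $X$ and $Y$, independently, with self-similar paths $S$ and $T$ as in
\eqref{eq:close}. The event $\mathcal G=\{\|X-S\|\leq\eps,\ \|Y-T\|\leq\eps\}$ has
probability at least $1-2\eps$. Let $\mathcal E_i\in\sigma(Y)$ be the event that
tuning $i$ is selected. It suffices to prove
\begin{equation}\label{eq:onetuning}
 \Prob(\{p\leq t\}\cap\mathcal G\cap\mathcal E_i)
 \leq(t+20\lambda^{-2})\Prob(\mathcal E_i)+20\lambda^{-2}
\end{equation}
and sum over $i$. This inequality concerns only the law of $(X,S,Y,T)$, so we may
use a different realization for each $i$.

Fix $i$ and compute all quantities with this tuning. Apply Lemma~\ref{lem:rep} to
each path, on the two factors of a product space. We obtain
\[
 x=V_\sigma u+e,\qquad y=V_{\sigma'}u'+e',
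\]
with $\|e\|\leq\eps_X$ and $\|e'\|\leq\eps_Y$ on $\mathcal G$. Given $e$ and $u'$, the
variable $\sigma'$ is still uniform. Since $u'$ is flat, Lemma~\ref{lem:sieve} and
Chebyshev's inequality show that
\[
 \mathcal G'=\{|\ip e{V_{\sigma'}u'}|\leq\lambda\gamma\|e\|\}
\]
has probability at least $1-20\lambda^{-2}$. On $\mathcal G\cap\mathcal G'$,
\begin{equation}\label{eq:product}
 \ip ey\leq\eps_X(\eps_Y+\lambda\gamma).
\end{equation}

Let $D(s)=\ip{V_su}y$ and $q=\ell^{-1}\Leb\{s\in[0,\ell]:D(s)\geq D(\sigma)\}$. Given
$(u,Y)$, the function $D$ is fixed and $\sigma$ is uniform. Thus
\begin{equation}\label{eq:q}
 \Prob(q\leq t'\mid u,Y)\leq t'\qquad\text{for all }t'\geq0.
\end{equation}
Next, $C(s-\sigma)=D(s)+\ip{V_{s-\sigma}e}y$. Since $y$ is flat,
Lemma~\ref{lem:sieve} shows that, for every outcome, the last term is at least
$-\lambda\gamma\|e\|$ outside a fraction $20\lambda^{-2}$ of the values
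$s\in[0,\ell]$. Suppose that $\mathcal G\cap\mathcal G'$ occurs, that $s$ is not
exceptional, and that $D(s)\geq D(\sigma)$. Then \eqref{eq:product} gives
\[
 C(s-\sigma)\geq D(\sigma)-\lambda\gamma\eps_X
 =C(0)-\ip ey-\lambda\gamma\eps_X\geq C(0)-m .
\]
The interval $[-\sigma,\ell-\sigma]$ is among those defining $p$. Hence
$q\leq p+20\lambda^{-2}$ on $\mathcal G\cap\mathcal G'$, and \eqref{eq:q} yields
\eqref{eq:onetuning}.

Self-similarity of $Y$ was used only for \eqref{eq:product}. Under
$\mathcal N^*_\eps$ we replace that inequality by $\ip ey\leq\eps_X\|y\|$, which
proves the last assertion. \qed

\section{Results on fractional Brownian motions}\label{sec:fbm}

We first compute the asymptotic power for a fixed filter, then optimize the
filter, and finally construct least favorable distortions.

\subsection{The filtered process}

A \emph{filter} is a pair $(k,\chi)$ of real, smooth, compactly supported
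functions with the following properties. The window $\chi$ is nonzero, takes
values in $[0,1]$, and has support in $(0,1)$. The kernel $k$ is even, $\int k=1$,
and $a(\omega)=1-\int e^{-i\omega w}k(w)dw$ satisfies $|a|\leq1$. For $\Omega>0$ put
\begin{equation}\label{eq:A}
 Af(t)=\chi(t)\Big(f(t)-\int k(w)f(t-w/\Omega)\,dw\Big).
\end{equation}
This is a contraction. For large $\Omega$ and small $\ell$ it depends only on the
values of $f$ in $[0,e^{-\ell}]$.

The spectral representation of fBm shows that, for large $\Omega$, the process
$\xi=\Omega^HAB$ is centered Gaussian with covariance kernel
\[
 K(t,t')=\chi(t)\chi(t')\,\psi(\Omega(t'-t)),
\]
where
\[
 \psi(w)=\frac1{2\pi}\int e^{i\omega w}g(\omega)\,d\omega,\qquad
 g(\omega)=c_H\,a(\omega)^2|\omega|^{-2H-1}.
\]
As $a(\omega)=O(\omega^2)$ at zero, $g$ is bounded and integrable. We also write
$K$ for the covariance operator, and set
\begin{equation}\label{eq:muv}
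 \mu=\int\chi^2\cdot\frac1{2\pi}\int g,\qquad
 v^2=\int\chi^4\cdot\int\psi^2=\int\chi^4\cdot\frac1{2\pi}\int g^2 .
\end{equation}

\begin{lemma}\label{lem:gauss}
Fix $H$ and a filter, and let $\Omega\to\infty$ and $\ell\to0$.
\begin{enumerate}[(a)]
\item $\|K\|=O(\Omega^{-1})$, $\tr K=\mu$, and $\|\xi\|^2=\mu+O_P(\Omega^{-1/2})$.
\item If $\Omega\ell\tilde\gamma^2\geq\Omega^{c}$ for some $c>0$, then $\xi$ is
$\tilde\gamma$-flat with probability tending to one.
\item $\E\Delta(B)\leq C\ell\Omega^{-H}$, and $\Delta(f)\leq C\ell\|f\|$ for every $f$.
\item Let $s,s'\to0$. Then $\Omega\ip{V_s\xi}{KV_{s'}\xi}$ converges in probability
to $v^2$ if $s=s'$, and to $0$ if $\Omega|s-s'|\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Convolution with $\psi(\Omega\,\cdot)$ has norm $\|g\|_\infty/\Omega$, so
$0\preceq K\preceq\|g\|_\infty\Omega^{-1}\chi^2$. Also
$\tr K=\psi(0)\int\chi^2=\mu$. For any bounded operator $L$,
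\begin{equation}\label{eq:var}
 \operatorname{Var}\ip\xi{L\xi}\leq2\|L\|^2\|K\|\tr K=O(\|L\|^2/\Omega).
\end{equation}
Take $L$ to be the identity.

(b) In logarithmic time $P_j$ is the Fourier projection on a set of measure
$2/\ell$. Therefore
\[
 \E\|P_j\xi\|^2\leq\frac{\|g\|_\infty}\Omega\,\|\chi P_j\|_{\mathrm{HS}}^2
 =\frac{\|g\|_\infty}{\pi\Omega\ell}\int\chi(t)^2\frac{dt}t .
\]
For an integer $q\geq1$, Gaussian moments satisfy
$\E\|P_j\xi\|^{2q}\leq C_q(\E\|P_j\xi\|^2)^q$. Since $\sum_j\E\|P_j\xi\|^2=\mu$ and
$\tilde\gamma^{-2}\leq\Omega$, Markov's inequality gives
\[
 \sum_j\Prob(\|P_j\xi\|>\tilde\gamma)
 \leq C\tilde\gamma^{-2}(\Omega\ell\tilde\gamma^2)^{1-q}\leq C\,\Omega^{1-c(q-1)}.
\]
This tends to zero for large $q$.

(c) The operator $A_s$ is \eqref{eq:A} with window $\chi(e^{-s}\,\cdot)$ and cutoff
$e^{-s}\Omega$. Its derivative in $s$ is a sum of two terms. Each is a bounded
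window, supported inside $(0,1)$, times a Fourier multiplier. The multipliers are
$a(e^s\omega/\Omega)$ and $\tilde a(e^s\omega/\Omega)$, where
$\tilde a(\omega)=\omega a'(\omega)$, and their kernels have range $O(1/\Omega)$.
Both $a$ and $\tilde a$ are $O(\min(1,\omega^2))$. Consequently
$\|\partial_sA_s\|\leq C$ and, by the spectral representation,
$\E\|\partial_sA_sB\|^2\leq C\Omega^{-2H}$. Integrate over $s\in[0,\ell]$ and use
(a) for the second term of $\Delta$.

(d) By \eqref{eq:var} the variance tends to zero. With $t'=t+w/\Omega$, the mean is
\[
 e^{-(s+s')/2}\iint\chi(t)\chi(t')\chi(e^{-s}t)\chi(e^{-s'}t')\,
 \psi(w)\,\psi\big(e^{-s'}w+\Omega t(e^{-s'}-e^{-s})\big)\,dw\,dt .
\]
The inner integral is uniformly bounded because $\psi\in L^2$. If $s=s'$, it tends
to $\chi(t)^4\int\psi^2$ by continuity of dilation in $L^2$. If
$\Omega|s-s'|\to\infty$, the last factor is translated to infinity, so the inner
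integral tends to zero for each $t>0$. Dominated convergence completes the proof.
\end{proof}

\subsection{Asymptotics of the $p$-value}

We use the operator \eqref{eq:A} together with
\begin{equation}\label{eq:tuning}
 \ell=\Omega^{-1/3},\qquad\gamma=\eps\,\Omega^{-1/24},\qquad
 \lambda=\lceil\log^2(1/\eps)\rceil .
\end{equation}

\begin{proposition}\label{prop:power}
Fix $H$ and a filter. Let $\eps\to0$ along a sequence, with deterministic $\Omega$
such that $\eps^2\Omega^{2H+1/2}\to Q\in(0,\infty)$. Consider alternatives of the
form \eqref{eq:alt}, with tolerance $\eps$, whose correlations $r$ satisfy
$r\sqrt\Omega\to R\in(0,\infty]$. If $R=\infty$, then $p\to0$ in probability.
Otherwise there are standard normal variables $Z$, independent of $Y$, such that
\[
 p\leq1-\Phi\Big(Z+\frac{R\mu-2Q}{v}\Big)+o_P(1).
\]
\end{proposition}

\begin{proof}
Multiply the paths, the tolerance in the margin, and $\gamma$ by $\Omega^H$. This
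does not change $p$, and below $x,y,C,m$ denote the rescaled quantities. Put
$\tilde\eps=\Omega^H\eps$ and $\tilde\gamma=\Omega^H\gamma$. Then
\[
 \tilde\eps^2\sim Q\,\Omega^{-1/2},\qquad\ell=o(\tilde\eps),\qquad
 \lambda\tilde\gamma=o(\tilde\eps),\qquad
 \Omega\ell\tilde\gamma^2\sim Q\,\Omega^{1/12}.
\]
Since $\Delta$ is a seminorm, Lemma~\ref{lem:gauss}(c) gives
$m=\tilde\eps^2(1+o_P(1))$.

Let $\xi_i=\Omega^HAB_i$. Define $e_1=x-\xi_1$ if $\xi_1$ is $\tilde\gamma$-flat and
$\|X-B_1\|\leq\eps$, and $e_1=0$ otherwise. Define $e_2$ likewise from $Y$. Clipping
fixes flat functions and does not increase distances, so
$\|e_i\|\leq\tilde\eps$. Moreover, $e_i$ is a function of $(B_i,W_i)$. By
Lemma~\ref{lem:gauss}(b), with probability tending to one both $\xi_i$ are flat and
\[
 x=\xi_1+e_1,\qquad y=\xi_2+e_2 .
\]
Write $\xi_1=r\xi_2+\sqrt{1-r^2}\,\xi'$, where $\xi'$ is independent of $(B_2,W_2)$,
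and let $G(s)=\ip{V_s\xi'}{\xi_2}$. Given $(B_2,W_2)$, the process $G$ is centered
Gaussian with covariance $\ip{V_{-s}\xi_2}{KV_{-s'}\xi_2}$. In particular,
$\E G(s)^2\leq\|K\|\mu=O(1/\Omega)$.

\emph{The covariance at zero.} We have $\E\ip{\xi'}{e_2}^2\leq\|K\|\tilde\eps^2$, so
\[
 \ip{\xi_1}{e_2}=O_P(r\tilde\eps+\tilde\eps\,\Omega^{-1/2})=o_P(r).
\]
Exchanging the roles of the paths gives the same bound for $\ip{e_1}{\xi_2}$. Since
$\ip{e_1}{e_2}\geq-\tilde\eps^2$, we obtain
\begin{equation}\label{eq:zero}
 C(0)-m\geq r\mu+\sqrt{1-r^2}\,G(0)-2\tilde\eps^2+o_P(r).
\end{equation}

\emph{The dilated covariances.} With probability tending to one,
\begin{equation}\label{eq:ref}
 C(s)-\sqrt{1-r^2}\,G(s)
 =\ip{V_se_1}y+\ip{V_s\xi_1}{e_2}+r\ip{V_s\xi_2}{\xi_2}.
\end{equation}
Each inner product on the right has a flat argument. By Lemma~\ref{lem:sieve}, the
root mean square of the right side over $[-\ell,\ell]$ is
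$O_P(\tilde\gamma\tilde\eps+r\tilde\gamma)=o_P(r)$.

If $R=\infty$, then $C(0)-m\geq r(\mu+o_P(1))$, while the root mean square of $C$
over $[-\ell,\ell]$ is $o_P(r)$. Chebyshev's inequality in $s$ gives $p\to0$ in
probability.

Now let $R<\infty$, so that $r\to0$. For $h\in[-1,0]$ put $I_h=[h\ell,(h+1)\ell]$ and
\[
 T_h(z)=\ell^{-1}\Leb\{s\in I_h:\sqrt\Omega\,C(s)\geq z\}.
\]
Let $\sigma,\sigma'$ be uniform on $I_h$, independent of each other and of the
paths. As $\Omega\ell\to\infty$, we have $\Omega|\sigma-\sigma'|\to\infty$ in
probability. Lemma~\ref{lem:gauss}(d) and \eqref{eq:ref} show that
$\sqrt\Omega\,(C(\sigma),C(\sigma'))$ converges in law to two independent
$N(0,v^2)$ variables. Hence the first two moments of $T_h(z)$ converge to
$1-\Phi(z/v)$ and its square, and $T_h(z)\to1-\Phi(z/v)$ in probability. The
convergence is uniform in $(h,z)$, since $T_h(z)$ is $1$-Lipschitz in $h$ and
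monotone in $z$. Thus
\[
 p=1-\Phi\big(\sqrt\Omega\,(C(0)-m)/v\big)+o_P(1).
\]
The variable $Z=G(0)/\ip{\xi_2}{K\xi_2}^{1/2}$ is standard normal and independent
of $(B_2,W_2)$, hence of $Y$. Lemma~\ref{lem:gauss}(d) gives
$\sqrt\Omega\,G(0)=vZ+o_P(1)$, and the result follows from \eqref{eq:zero}.
\end{proof}

\subsection{Choice of the filter: Proof of Part 1 of Theorem~\ref{thm:main}}

Write $r=r_{H,d}(\eps)$ and define $\Omega_H=\Omega_H(\eps)$ by the first of the
equations
\begin{equation}\label{eq:Omega}
 d^2=b_H\,r^2\Omega_H,\qquad 2\eps^2=\frac{b_Hc_H}{4H}\,r\,\Omega_H^{-2H}.
\end{equation}
The second then follows from \eqref{eq:r}. The numbers
\[
 R_H=r\sqrt{\Omega_H}=\frac d{\sqrt{b_H}},\qquad
 Q_H=\eps^2\Omega_H^{2H+1/2}=\frac{b_Hc_HR_H}{8H}
\]
do not depend on $\eps$. Set $D_H(k,\chi)=(R_H\mu-2Q_H)/v$. For a fixed filter this
is a continuous function of $H\in(0,1)$.

\begin{lemma}\label{lem:filter}
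For every $H\in(0,1)$ and $\eta>0$, some filter has $D_H(k,\chi)>d-\eta$.
\end{lemma}

\begin{proof}
First evaluate \eqref{eq:muv} at $\chi=\mathbf 1_{[0,1]}$ and
$a_*(\omega)=\min(1,|\omega|^{H+1/2})$. This gives
\[
 \mu=\frac{c_H}\pi\Big(1+\frac1{2H}\Big)=b_Hc_H\Big(1+\frac1{4H}\Big),\qquad
 v^2=\frac{c_H^2}\pi\Big(1+\frac1{4H+1}\Big)=b_Hc_H^2,
\]
so that $(R_H\mu-2Q_H)/v=d$. It remains to approximate these values by filters.
The approximation of the window is immediate.

Approximate $a_*$ pointwise by functions $1-\beta\leq2a_*$, where $\beta$ is smooth,
even, compactly supported, $[0,1]$-valued and equal to one near zero. By dominated
convergence, $\int g$ and $\int g^2$ converge. Fix such a $\beta$, with inverse
Fourier transform $\check\beta$. Take a smooth, even, compactly supported $\phi$
with $\phi(0)=1$ and nonnegative Fourier transform. Let $k_n$ be
$\check\beta\,\phi(\cdot/n)$, normalized to have integral one. Its Fourier transform
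is nonnegative and converges to $\beta$ uniformly, together with two derivatives.
For large $n$ the corresponding multipliers satisfy $|a_n|\leq1$ and
$|a_n(\omega)|\leq C\omega^2$, with $C$ independent of $n$. Dominated convergence
applies again.
\end{proof}

The multiplier $a_*$ whitens the path below the cutoff and leaves it unchanged
above the cutoff. At high frequencies the optimal statistic is therefore the
covariance of the levels, as in Yule's $\rho$.

We now construct the test. By Lemma~\ref{lem:filter}, continuity and compactness,
$(0,1)$ has a locally finite partition into intervals, each carrying a filter for
which $D_H>d-\eta$ on the closure of the interval. Let $M=\lambda$, with $\lambda$
as in \eqref{eq:tuning}, and let $H_i=i/(M+1)$ for $1\leq i\leq M$. Tuning $i$ uses
the filter of the interval containing $H_i$, the cutoff $\Omega_{H_i}$, and the
choices \eqref{eq:tuning}. If its operator $A$ violates the support condition for
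a tuning, replace $A$ by $0$.

To select a tuning, fix any filter, write $A^{[\Omega]}$ for its operator
\eqref{eq:A}, and put
\[
 \hat H=\log_2\frac{\|A^{[\Omega_0]}Y\|}{\|A^{[2\Omega_0]}Y\|},\qquad
 \Omega_0=\eps^{-1/2},
\]
with $\hat H=0$ if a norm vanishes. Select the $H_i$ nearest to $\hat H$, and
reject when
\[
 p\leq\alpha_\eps:=\alpha-2\eps-20(M+1)/\lambda^2 .
\]
By Theorem~\ref{thm:level}, the level on $\mathcal N_\eps$ is at most $\alpha$ for
every $\eps$. Also $\alpha_\eps\to\alpha$.

Fix $H$ and take any sequence of laws in $\mathcal A_\eps(H,r_{H,d}(\eps))$, with
correlations $r'$. Since $\eps\Omega_0^H\leq\eps^{1/2}$, Lemma~\ref{lem:gauss}(a)
gives $\hat H=H+O_P(\eps^{1/4})$. With probability tending to one, the selected
$H_i$ is thus one of two consecutive grid points enclosing $H$. Now $\log\Omega_H$
equals $\frac4{4H+1}\log(1/\eps)$ plus a continuous function of $H$, and the grid
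has mesh $o(1/\log(1/\eps))$. So $\Omega_{H_i}/\Omega_H\to1$ for both points. For
small $\eps$ they lie in intervals whose closures contain $H$, so their filters
have $D_H>d-\eta$.

Pass to a subsequence along which these two filters are fixed and
$r'\sqrt{\Omega_H}\to R\in[R_H,\infty]$. Apply Proposition~\ref{prop:power} to each
of the two tunings. The variable $Z$ is independent of the selection event
$\mathcal E_i\in\sigma(Y)$, so
\[
 \Prob(\{p\leq\alpha_\eps\}\cap\mathcal E_i)
 \geq\Phi(d-\eta-z_\alpha)\,\Prob(\mathcal E_i)-o(1).
\]
Adding the two inequalities shows that the power is at least
$\Phi(d-z_\alpha)-\eta-o(1)$. Every sequence of alternatives has such a
subsequence, which proves Part 1. \qed

\subsection{Least favorable distortions: Proof of Part 2 of
Theorem~\ref{thm:main}}\label{sec:lower}

Let $\kappa_1\geq\kappa_2\geq\cdots$ be the eigenvalues of the covariance operator
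of fBm on $[0,1]$, with orthonormal eigenfunctions $\phi_j$. For every
$H\in(0,1)$ it is known \cite{Bronski,CK} that
\begin{equation}\label{eq:eig}
 \kappa_j\sim c_H(\pi j)^{-2H-1}\qquad(j\to\infty).
\end{equation}
Let $r=r_{H,d}(\eps)$, fix $\tau>1$, and set
\[
 \kappa_*=c_H(\tau\Omega_H)^{-2H-1},\qquad
 \delta_j=r\min(1,\kappa_j/\kappa_*),\qquad
 \nu_j=\tfrac12(r-\delta_j)\kappa_j .
\]
Riemann sums in the variable $\pi j/(\tau\Omega_H)$, together with \eqref{eq:eig}
and \eqref{eq:Omega}, give
\begin{align}
 \sum_j\delta_j^2&\sim r^2\,\frac{\tau\Omega_H}\pi\Big(1+\frac1{4H+1}\Big)
 =\tau d^2,\label{eq:sumdelta}\\
 \sum_j\nu_j&\sim\frac{r\kappa_*}2\,\frac{\tau\Omega_H}\pi
 \Big(\frac1{2H}-\frac1{4H+1}\Big)=\tau^{-2H}\eps^2.\notag
\end{align}
Let $f=\sum_j\sqrt{\nu_j}\,w_j\phi_j$, where the $w_j$ are independent standard
normal variables, independent of the fBms. The variance of $\|f\|^2$ is
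$2\sum\nu_j^2\leq r\kappa_*\sum\nu_j=O(\eps^4/\Omega_H)$. Hence
\begin{equation}\label{eq:ball}
 \Prob(\|f\|\leq\tau^{-H/2}\eps)\to1 .
\end{equation}
With this random $f$, let $\mathbb P_0$ be the law of $(B_1+f,B_2+f)$ at correlation
$0$, and $\mathbb P_1$ the law of $(B_1+f,B_2-f)$ at correlation $r$. By
\eqref{eq:ball}, a test of level $\alpha$ on $\mathcal N^\circ_\eps$ has level at
most $\alpha+o(1)$ under $\mathbb P_0$. Its smallest power on
$\mathcal A^\circ_\eps$ exceeds its power under $\mathbb P_1$ by at most $o(1)$.

Under both laws, the coordinates $\ip{X\pm Y}{\phi_j}/\sqrt2$ are independent
centered Gaussian variables. Their variances are as follows.
\[
\begin{array}{c|cc}
 &\text{sum}&\text{difference}\\ \hline
 \mathbb P_0&\kappa_j(1+r-\delta_j)&\kappa_j\\
 \mathbb P_1&\kappa_j(1+r)&\kappa_j(1-\delta_j)
\end{array}
\]
Enumerate the ratios of the second row to the first as $1+\theta_i$. Then
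$\max_i|\theta_i|\leq r\to0$, and $\sum_i\theta_i^2\to2\tau d^2$ by
\eqref{eq:sumdelta}. Under $\mathbb P_0$ the log-likelihood ratio has the form
\[
 \frac12\sum_i\Big(\frac{\theta_i}{1+\theta_i}Z_i^2-\log(1+\theta_i)\Big)
\]
with independent standard normal $Z_i$. By Lyapunov's theorem it converges in law
to $N(-\tau d^2/2,\tau d^2)$. The Neyman--Pearson lemma and Le Cam's third lemma
bound the power under $\mathbb P_1$ by $\Phi(\sqrt\tau\,d-z_\alpha)+o(1)$. Letting
$\tau\downarrow1$ proves Part 2. \qed

\begin{proof}[Proof of Corollary~\ref{cor:discrete}]
Part 1 of Theorem~\ref{thm:main} applies to the restricted hypotheses. For the
converse, let $L_n$ replace a function by its averages over the $n$ cells. Then
$\E\|L_nB-B\|^2\leq n^{-2H}$. Every centered Gaussian element $U$ of a Hilbert space
satisfies $\Prob(\|U\|>t)\leq2\exp(-t^2/(4\E\|U\|^2))$. For fixed $\tau>1$,
deterministic $f$ with $\|f\|\leq\tau^{-H/2}\eps_n$, and large $n$, it follows that
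\[
 \Prob(\|L_n(B\pm f)-B\|>\eps_n)\leq2e^{-c\log^2n}\leq\eps_n,
\]
where $c=c(\tau,H)>0$. So, for $f$ in the ball \eqref{eq:ball}, applying $L_n$ to
both paths maps the pairs used above into the restricted hypotheses. A test
composed with $L_n$ is a test between $\mathbb P_0$ and $\mathbb P_1$, and the same
bound on its power follows.
\end{proof}

\begin{remark}
The exponent is unchanged if distortions are measured in the supremum norm. The
positive results still apply, since that norm dominates $\|\cdot\|$. Conversely,
for each $J\geq2$, fBm has an expansion $\sum_jZ_jf_j$ with independent standard
normal $Z_j$ and $\E\|\sum_{j>J}Z_jf_j\|_\infty\leq CJ^{-H}\sqrt{\log J}$ \cite{KL}.
With $f=\sqrt{r/2}\sum_{j>J}w_jf_j$, the coefficients beyond $J$ have the same law
in the two mixtures, whose total variation distance is then $O(r\sqrt J)$. Take
$J\asymp(\eps^{-2}\log(1/\eps))^{2/(4H+1)}$. If
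$r=o\big((\eps^2/\log(1/\eps))^{1/(4H+1)}\big)$, then $r\sqrt J\to0$ and
$\|f\|_\infty=o_P(\eps)$, so the maximin power tends to $\alpha$. We do not determine
the exact boundary for this norm.
\end{remark}

\subsection{One self-similar path and joint distortions: Proof of
Theorem~\ref{thm:one}}

For Part 1, fix any filter and use the single tuning
\[
 \Omega=\eps^{-2/(2H+1)},\qquad\ell=\Omega^{-1/2},\qquad\gamma=\Omega^{-H-1/8}.
\]
Take $\lambda^2=80/\alpha$, put $\|y\|$ in place of $\eps_Y$ in the margin, and reject
when $p\leq\alpha/2-2\eps$. By Theorem~\ref{thm:level}, the level on
$\mathcal N^*_\eps$ is at most $\alpha$.

Consider any sequence of laws in $\mathcal A^*_\eps(H,r)$, with correlations $r'$.
Then $r'\sqrt\Omega\to\infty$. Rescale as in Proposition~\ref{prop:power}, so that
$\tilde\eps=\Omega^{-1/2}$ and $\tilde\gamma=\Omega^{-1/8}$. By
Lemma~\ref{lem:gauss}, both $\xi_i$ are flat with probability tending to one, and
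$m=O_P(\Omega^{-1/2})$. Whatever the joint law of the distortions, the
Cauchy--Schwarz inequality gives
\[
 \sup_s|C(s)-\ip{V_s\xi_1}{\xi_2}|=O_P(\Omega^{-1/2}).
\]
Recall that $\ip{V_s\xi_1}{\xi_2}=r'\ip{V_s\xi_2}{\xi_2}+\sqrt{1-r'^2}\,G(s)$.
Therefore $C(0)-m=r'(\mu+o_P(1))$. By Lemma~\ref{lem:sieve}, the root mean square of
$C$ over $[-\ell,\ell]$ is $O_P(r'\tilde\gamma+\Omega^{-1/2})=o_P(r')$. Hence $p\to0$
in probability.

For Part 2, let $B',B''$ be independent fBms and put
$B^r=\sqrt{1-r^2}\,B'+rB''$. Let $J=\lceil\eps^{-2/(2H+1)}\rceil$, and let $L$ be the
projection on $\phi_1,\dots,\phi_J$. By \eqref{eq:eig},
\[
 \E\|(1-L)(B^r-B')\|^2=O(r^2J^{-2H})=o(\eps^2).
\]
By Pinsker's inequality, changing the correlation of $J$ independent Gaussian
pairs from $0$ to $r$ changes their law by $O(r\sqrt J)=o(1)$ in total variation.

First let $X=LB'+(1-L)B^r$, replaced by $B'$ whenever it is farther than $\eps$
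from $B'$. Given $B''$, the pair $(X,B'')$ has a law in $\mathcal N^*_\eps$. Its
unconditional law is within $o(1)$ in total variation of the law of $(B^r,B'')$,
which belongs to $\mathcal A_\eps(H,r)$. Thus
$\Pow(\mathcal N^*_\eps,\mathcal A_\eps(H,r))\leq\alpha+o(1)$.

Next let $X=LB^r+(1-L)B'$, replaced by $B^r$ whenever it is farther than $\eps$ from
$B^r$. The law of $(X,B'')$ belongs to $\mathcal A^*_\eps(H,r)$. It is within $o(1)$
of the law of $(B',B'')$, which belongs to $\mathcal N_\eps$. Thus
$\Pow(\mathcal N_\eps,\mathcal A^*_\eps(H,r))\leq\alpha+o(1)$. In both cases the
constant test $\varphi\equiv\alpha$ gives the reverse inequality. \qed

\end{document}
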